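# Polynomial-Time Learning and Constrained Assortment Selection under Arbitrary Markov Chain Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov chain choice model is widely used because it is expressive and has good offline assortment algorithms. Those algorithms need a valid chain as input. Known ways of obtaining one from sales data are either heuristic or depend on the conditioning of the chain, and the resulting online algorithms have worst-case regret of order $T^{2/3}$. We show that no conditioning is needed. From polynomially many offers of at most three products, one linear program recovers a valid chain that is accurate on all $2^n$ assortments. This holds for every chain, and offers of two products do not suffice. It follows that any offline $\alpha$-approximation with $\alpha<1$ yields a polynomial-time online algorithm with $\alpha$-regret $\tilde O(\mathrm{poly}(n)\sqrt T/(1-\alpha))$. For an exact offline solver, we obtain $\tilde O(\mathrm{poly}(n)\sqrt T)$ regret against the true optimum by randomizing the revenues. This last result needs a finer fitting step, which we implement in polynomial time for well-conditioned chains.

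## 1 Introduction

In assortment selection, a seller offers a set of products and a customer buys at most one. In the Markov chain choice model (Blanchet et al., 2016), the customer walks among the products until she meets an offered one or leaves. The model contains the multinomial logit (MNL) model. When the chain is known, the best unconstrained assortment can be computed in polynomial time (Blanchet et al., 2016; Feldman and Topaloglu, 2017). Cardinality and capacity constraints make the problem APX-hard but allow constant-factor approximations (Désir et al., 2020).

An unknown chain raises three difficulties. The walk is hidden, so the transitions out of a product that is almost always preceded by another may be impossible to estimate. The walk can be very long, so tiny transition probabilities may decide the purchase. Finally, exploration by optimism would require a joint search over assortments and a nonconvex set of chains, which offline algorithms do not provide. This leads to the following question.

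*Is selling under an unknown Markov chain computationally any harder than optimizing under a known one?*

We show that it is not, for every approximation ratio below one and every chain. The main step is to fit the flows of the chain instead of its transition probabilities. The data impose linear constraints on the flows, and we prove that errors in these constraints do not accumulate along the walk.

**Contribution.** Let $n$ be the number of products and $T$ the number of customers.

- We give a polynomial-time proper learner for arbitrary chains, meaning that its output is itself a chain. It uses $\mathrm{poly}(n)/\Delta^2$ nonadaptive offers of at most three products and has error at most $\Delta$ on every assortment (Theorem 4). Three is the smallest possible size (Proposition 5).
- For $\alpha<1$, we reduce online constrained selection to offline $\alpha$-approximation in polynomial time, with $\sqrt T$ regret and no condition on the chain (Theorem 6).
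- For $\alpha=1$, we obtain $\sqrt T$ regret from an ordinary offline solver and a fitting routine (Theorem 9). The routine exists for every chain, but we make it run in polynomial time only for well-conditioned chains.

The exponents of $n$ are large and have not been optimized.

**Related Work.** Blanchet et al. (2016) identify the chain from assortments of sizes $n-1$ and $n$. Gupta and Hsu (2017) identify it from exact choice probabilities for sizes two and three, and leave the sample complexity open. Theorem 4 gives a polynomial bound for predicting choices. Şimşek and Topaloglu (2018) fit the chain by expectation-maximization, without a global guarantee.

The closest online results are the explore-then-commit algorithms of Gallego and Lu (2021), without constraints, and Li et al. (2025), with constraints and a nondegenerate chain. Both have worst-case regret of order $T^{2/3}$ up to logarithms. For MNL, the order $\sqrt T$ is attainable (Agrawal et al., 2019) and necessary (Chen and Wang, 2018).

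Several of our tools are known. Edge variables linearize confidence constraints in Rosenberg and Mansour (2019), and stopping at poorly known states goes back to Kearns and Singh (2002). Lemma 2 uses the price adjustment of Désir et al. (2020), and Theorem 6 combines it with partial enumeration (Sahni, 1975). Section 5 uses optimism with constant probability (Agrawal and Goyal, 2013), in the form of Wang and Li (2023), who perturb only the reward of a fitted model. It also uses determinant doubling (Abbasi-Yadkori et al., 2011) and linearization after a warm-up of order $\sqrt T$ (Liu and Wang, 2023).

## 2 Background

### 2.1 Markov Chain Choice

The products are $[n]$, with $n\ge3$, and $0$ is the no-purchase option. Write $S^+=S\cup\{0\}$. A *model* $M=(\lambda,\rho)$ consists of an arrival distribution $\lambda$ on $[n]^+$ and, for each product $k$, a transition distribution $\rho(k,\cdot)$ on $[n]^+$ with $\rho(k,k)=0$. As usual, $0$ is reachable from every product. We assume nothing about how long this takes.

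Let $\tau_A\ge0$ be the hitting time of $A$ by the walk $(X_t)$. For $S\subseteq[n]$ and $i,x\in[n]^+$, define
$$
h_i^S(x)=\mathbb P_x(X_{\tau_{S^+}}=i),\qquad \pi_i(S)=\lambda^\top h_i^S .
$$
A customer who is offered $S$ chooses according to $\pi(S)$. For $B\subseteq S$ and $i\in B^+$, the strong Markov property gives
$$
\pi(S)^\top h_i^B=\pi_i(B),\qquad\text{and in particular}\quad \pi_i(S)\le\pi_i(B). \tag{1}
$$
Hats and primes mark the corresponding quantities in other models.

### 2.2 The Online Assortment Problem

Revenues $r_i\in[0,1]$ are known, with $r_0=0$. The feasible family $\mathcal F\subseteq2^{[n]}$ is closed under subsets and contains all sets of size at most three. The main example is a cardinality limit of at least three.

In each of $T\ge2$ rounds, the seller offers $S_t\in\mathcal F$ to a new customer and observes only her choice. Let $R(S)=r^\top\pi(S)$, and let $S^*$ attain $R^*=\max_{S\in\mathcal F}R(S)$. The $\alpha$-regret is
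$$
\mathrm{Reg}_\alpha(T)=\mathbb E\sum_{t=1}^T\bigl(\alpha R^*-R(S_t)\bigr).
$$
We assume $R^*>0$, since otherwise the regret is zero. The notation $\tilde O$ hides powers of $\log(nT)$.

### 2.3 Planning with an Offline Oracle

**Assumption 1 (Offline Oracle).** Fix $\alpha\in(0,1]$. The oracle receives a set $B$ of at most two products, a model on the other products, and nonnegative revenues. It returns an $\alpha$-approximately optimal assortment in $\{S\subseteq[n]\setminus B:S\cup B\in\mathcal F\}$.

Fixing $B$ only lowers a cardinality or capacity limit. Hence the algorithms of Désir et al. (2020) satisfy Assumption 1 in polynomial time, for any constant $\alpha<1/2$ and $\alpha<1/3$ respectively.

**Lemma 2 (Planning with Fixed Products).** Let $M$ be any model, $\tilde r\in\mathbb R^{n+1}$ and $|B|\le2$. One oracle call yields a set $S=\mathrm{Plan}(M,\tilde r,B)$ with $B\subseteq S\in\mathcal F$ and
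$$
\tilde r^\top\pi(S)\ge\alpha\,\tilde r^\top\pi(S')+(1-\alpha)\,\tilde r^\top\pi(B)\qquad\text{whenever } B\subseteq S'\in\mathcal F .
$$

*Proof.* Deferred to §A.4.

## 3 Learning with Fitted Flows

We describe the three steps of one iteration. Its input is a table of frequencies $\bar\pi_i(S)\in[0,1]$ that is meant to satisfy
$$
|\bar\pi_i(S)-\pi_i(S)|\le\epsilon\qquad\text{for all } i\in S,\ |S|\le3. \tag{2}
$$

**(i) Estimation.** A *probe* is a pair $e=(i,j)$ with $i\in[n]$ and $j\in[n]^+\setminus\{i\}$. There are $n^2$ probes. Put
$$
B_e=\{i,j\}\setminus\{0\},\qquad D_e=[n]\setminus B_e,\qquad f_e=h_i^{B_e}.
$$
Thus $f_e(x)$ is the probability of reaching $i$ from $x$ before $j$ or $0$. For $k\in D_e$, let $w_e(k)=\pi_k(B_e\cup\{k\})$ be the probability that a customer reaches $k$ before $B_e^+$. By (1),
$$
w_e(k)f_e(k)=\pi_i(B_e)-\pi_i(B_e\cup\{k\}), \tag{3}
$$
an identity also used by Gupta and Hsu (2017). We therefore set
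$$
\bar f_e(k)=\mathrm{clip}_{[0,1]}\frac{\bar\pi_i(B_e)-\bar\pi_i(B_e\cup\{k\})}{\bar\pi_k(B_e\cup\{k\})},\qquad
v_e(k)=\bar\pi_k(B_e\cup\{k\})+\epsilon,\qquad b_e(k)=\frac{4\epsilon}{v_e(k)},
$$
with $\bar f_e(k)=0$ if the denominator vanishes. The number $b_e(k)$ is a confidence radius, and it may be vacuous. On $B_e^+$ the function $f_e$ is known, and there we set $\bar f_e=f_e$ and $b_e=0$.

**(ii) Model Fitting.** The variables are a distribution $\hat\lambda$ on $[n]^+$ and numbers $c(k,l)\ge0$ and $g_e(k,l)$ for distinct $k,l\in[n]^+$. One should read $c(k,l)$ as the expected number of moves from $k$ to $l$ when one customer starts at each product and nothing is offered. Write $c(\partial C)=\sum_{k\in C,\,l\notin C}c(k,l)$. We impose the following constraints for every probe $e=(i,j)$.

- **(F1)** For each product $k$, we have $c(0,k)=1$ and $\sum_l c(k,l)=\sum_l c(l,k)$. Call this sum $d(k)$.
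- **(F2)** For all $k\ne l$, we have $|g_e(k,l)-c(k,l)\bar f_e(l)|\le c(k,l)b_e(l)$. For each $k\in D_e$, we have $\sum_l g_e(k,l)=\sum_l g_e(l,k)$.
- **(F3)** Whenever $k\in C\subseteq D_e$ and $l\in D_e\setminus C$, we have $(v_e(k)-2\epsilon)\,c(k,l)\le v_e(l)\,c(\partial C)$.
- **(F4)** We have $\hat\lambda\le v_e$ on $D_e$, and $|\hat\lambda^\top\bar f_e-\bar\pi_i(B_e)|\le4n\epsilon$.

For fixed $(e,k,l)$, constraint (F3) bounds from below every cut between $k$ and $B_e^+\cup\{l\}$. By the max-flow min-cut theorem, it can be expressed with one auxiliary flow. The system is therefore a linear program of polynomial size.

From any solution we output $\hat M=(\hat\lambda,\hat\rho)$, where $\hat\rho(k,l)=c(k,l)/d(k)$. If the program is infeasible, we output an arbitrary model.

**(iii) Planning.** We compute $\mathrm{Plan}(\hat M,r,\{i\})$ for each product $i$ and keep the answer $\hat S$ with the largest fitted revenue $\hat R(\hat S)$.

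> **Algorithm 1: Selection with Fitted Flows** ($\alpha<1$)
>
> Let $L=\log(6n^3T^2)$. For $q=1,2,\dots$, until the customers run out:
>
> 1. Set $\epsilon=2^{-q}$ and $\Delta_q=2^{10}n^6\epsilon$.
> 2. Offer each nonempty set of at most three products to $\lceil L/\epsilon^2\rceil$ customers.
> 3. Compute $\hat M$ and $\hat S$ by steps (i)–(iii).
> 4. If $\hat R(\hat S)\ge3n\Delta_q/(1-\alpha)$, offer $\hat S$ to all remaining customers.

## 4 Theoretical Analysis

The analysis rests on three facts.

- The probes determine every choice probability through bounded coefficients.
- While the fitted walk stays in a set, an error at one state is paid for only a constant number of times, however often that state is revisited.
- The fitted walk seldom reaches a situation about which the data say nothing.

### 4.1 Uniform Accuracy

**Lemma 3 (Probe Representation).** In any model, for $i\in S\subseteq[n]$ there are numbers $z_j\in[0,1]$ such that
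$$
h_i^S=f_{(i,0)}-\sum_{j\in S\setminus\{i\}}z_jf_{(j,i)} .
$$

*Proof.* Deferred to §A.1.

**Theorem 4 (Proper Learning).** Let $M$ be any model and suppose that (2) holds. Then (F1)–(F4) are feasible, and every solution defines a model with
$$
\max_{S\subseteq[n]}\|\hat\pi(S)-\pi(S)\|_1\le2^{10}n^6\epsilon .
$$
Consequently, for $\Delta,\delta\in(0,1)$, error $\Delta$ is attained with probability $1-\delta$ in polynomial time, using $O(n^{15}\Delta^{-2}\log(n/\delta))$ nonadaptive offers of at most three products.

*Proof.* Deferred to §§A.1–A.3.

The theorem does not say that $\hat\rho$ is close to $\rho$, which need not be identifiable. It says that the two chains make nearly the same predictions, which is all an offline algorithm needs.

**Proposition 5 (Pairs Do Not Suffice).** Even for $n=3$, no learner that makes a bounded number of offers, each of at most two products, attains error below $1/3$ with probability at least $2/3$ on every model.

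*Proof.* Deferred to §A.5.

### 4.2 Regret Analysis

**Theorem 6.** Let Assumption 1 hold with $\alpha<1$. For every model, Algorithm 1 runs in time $\mathrm{poly}(n,T)$, makes $O(n\log T)$ oracle calls, and satisfies
$$
\mathrm{Reg}_\alpha(T)=O\left(\min\left\{\frac{n^{17/2}\sqrt{T\log(nT)}}{1-\alpha},\ \frac{n^{17}\log(nT)}{(1-\alpha)^2\alpha R^*}\right\}\right).
$$

*Proof.* Deferred to §A.4.

With the oracles of Désir et al. (2020), the whole algorithm runs in polynomial time. Neither bound involves a minimum arrival probability, a walk length, or a gap between assortments.

**The Role of the Approximation Ratio.** Theorem 6 uses slack in its benchmark. Guessing one product of $S^*$ raises the ratio to $\alpha+(1-\alpha)/n$, and this gain absorbs the estimation error. At $\alpha=1$ there is no gain. Committing after Theorem 4 with $\Delta=n^5T^{-1/3}$ then gives regret $\tilde O(n^5T^{2/3})$ for every model. A better rate requires continued exploration among nearly optimal assortments.

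## 5 A Generalization to Exact Regret with Randomized Revenue

Now let $\alpha=1$. We serve customers in batches. Batch $a$ offers $S_a$ to $m_a$ customers and records their empirical choice distribution $\bar\pi_a$. Call a model $M'$ *$\kappa$-consistent* if
$$
\|\pi'(S_a)-\bar\pi_a\|_1\le\kappa/\sqrt{m_a}\qquad\text{for every past batch } a .
$$
The true model is $\kappa_0$-consistent with high probability, where $\kappa_0=\sqrt{2(n+1)+6\log T}$. In this section we ignore the rounding of square roots and Gaussian draws.

**Assumption 7 (Calibrated Fitting).** We have a routine that returns a model, and a known $\kappa\ge\kappa_0$. The returned model is $\kappa$-consistent whenever the true model is $\kappa_0$-consistent.

For each set $B$ of one or two products, and each nonempty $S$, define
$$
\Lambda_B=I+\sum_{a:\,B\subseteq S_a}m_a\bar\pi_a\bar\pi_a^\top,\qquad
U_S(p)=\max_{B\subseteq S,\ 1\le|B|\le2}\|p\|_{\Lambda_B^{-1}} .
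$$
Here the sum runs over completed batches and $\|p\|_A^2=p^\top Ap$. Set
$$
J=1+n^2(n+1)\log_2(1+T),\qquad \Gamma=2n^2\sqrt{n+1+J\kappa^2},\qquad Q=\lceil13\log T\rceil .
$$

> **Algorithm 2: Selection with Randomized Revenue**
>
> Repeat until the customers run out:
>
> 1. Obtain $\hat M$ from the fitting routine.
> 2. For each set $B$ of one or two products, draw $Q$ independent vectors $\xi\sim N(0,\Gamma^2\Lambda_B^{-1})$. For each draw, compute $\mathrm{Plan}(\hat M,r+\xi,B)$.
> 3. Keep the draw $\xi$ and answer $S$ with the largest value $(r+\xi)^\top\hat\pi(S)$.
> 4. Offer $S$ until the number $m$ of customers in the batch and their empirical distribution $\bar\pi$ first satisfy $m\,U_S(\bar\pi)^2\ge1$. Record the batch.

Only the revenues are perturbed, so the oracle always receives a valid chain. The next lemma shows that this perturbation covers the error in the chain.

**Lemma 8 (Model Error as Revenue Error).** If $M$ and $\hat M$ are both $\kappa$-consistent with at most $J$ batches, then every nonempty $S$ satisfies
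$$
\|\hat\pi(S)-\pi(S)\|_1\le\Gamma\min\bigl\{U_S(\hat\pi(S)),\ U_S(\pi(S))\bigr\}.
$$

**Theorem 9 (Exact Regret).** Let Assumption 1 hold with $\alpha=1$, and let Assumption 7 hold. For every model, Algorithm 2 makes $\tilde O(n^5)$ oracle calls and satisfies
$$
\mathrm{Reg}_1(T)=\tilde O\bigl(n^{19/2}\kappa^2\sqrt T\bigr).
$$

*Proof.* Both statements are proved in §B.1.

The order $\sqrt T$ cannot be improved, because MNL is a special case (Chen and Wang, 2018).

### 5.1 Design of Calibrated Fitting

**Example 10 (Arbitrary Chains).** A regression oracle that returns a $\kappa_0$-consistent model whenever one exists satisfies Assumption 7. It gives regret $\tilde O(n^{21/2}\sqrt T)$ for every model.

**Example 11 (Well-Conditioned Chains).** Suppose that $\lambda(k)\ge\gamma$ and $\mathbb E_k[\tau_0]\le1/\gamma$ for every product $k$, where $\gamma$ is known. After a warm-up based on Theorem 4, one linear program implements Assumption 7 with $\kappa=\kappa_0+1$. The total regret is $\tilde O(n^{15}\gamma^{-4}\sqrt T)$, and all work outside the offline oracle takes polynomial time. We verify this in §B.2.

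We do not know whether, for $\alpha=1$ and arbitrary chains, $\sqrt T$ regret is possible with polynomial work outside the offline oracle.

## Appendix A. Proof of Main Result

We use Lemma 14 of Appendix C, which collects elementary facts about walks defined by flows.

### A.1 Representation and Feasibility

**Proof of Lemma 3.** Split the event $\{\tau_i<\tau_0\}$ according to the last element of $S\setminus\{i\}$ visited before $\tau_i$. The part on which there is no such element has probability $h_i^S(x)$.

Let $E_j$ be the part on which that element is $j$. It occurs exactly when $\tau_j<\tau_{\{i,0\}}$ and the walk from time $\tau_j$ onward lies in $E_j$. Hence $\mathbb P_x(E_j)=f_{(j,i)}(x)\,\mathbb P_j(E_j)$. Take $z_j=\mathbb P_j(E_j)$. ∎

**Lemma 12 (Feasibility).** Under (2), we have $w_e\le v_e\le w_e+2\epsilon$ on $D_e$ and $|\bar f_e-f_e|\le b_e$ everywhere. Moreover, (F1)–(F4) are feasible.

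*Proof.* The bounds on $v_e$ follow from (2). Let $\bar u$ and $\bar w$ be the numerator and denominator in the definition of $\bar f_e(k)$. By (2) and (3), $|\bar u-\bar wf_e(k)|\le3\epsilon$. Clipping cannot increase the error, so $\bar w|\bar f_e(k)-f_e(k)|\le3\epsilon$. Adding $\epsilon|\bar f_e(k)-f_e(k)|\le\epsilon$ gives $|\bar f_e(k)-f_e(k)|\le b_e(k)$.

For feasibility, start one true walk at each product. Let $d(k)$ be their expected total number of visits to $k$ before reaching $0$. For products $k$, set $c(0,k)=1$ and $c(k,l)=d(k)\rho(k,l)$. Also set $g_e(k,l)=c(k,l)f_e(l)$ on all edges, and $\hat\lambda=\lambda$.

(F1) is the identity $d(l)=1+\sum_{k\in[n]}d(k)\rho(k,l)$.

In (F2), the inequality follows from $|\bar f_e-f_e|\le b_e$. For $k\in D_e$ we have $\sum_l\rho(k,l)f_e(l)=f_e(k)$, so both sums equal $d(k)f_e(k)$.

For (F3), apply Lemma 14 with $V=C$ and $x=k$. The walk leaves $C$ with probability one, so parts (a) and (b) give
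$$
1=\sum_{k'\in C,\ l'\notin C}c(k',l')\phi(k')\le\phi(k)\,c(\partial C).
$$
It therefore leaves $C$ through the edge $(k,l)$ with probability $c(k,l)\phi(k)\ge c(k,l)/c(\partial C)$. A customer who reaches $k$ before $B_e^+$ and then leaves $C$ in this way reaches $l$ before $B_e^+$. Thus $w_e(l)\ge w_e(k)c(k,l)/c(\partial C)$, which implies (F3).

For (F4), note that $\lambda\le w_e\le v_e$ on $D_e$. Hence $|\lambda^\top(\bar f_e-f_e)|\le4(n-1)\epsilon$. Finally, $\lambda^\top f_e=\pi_i(B_e)$ is within $\epsilon$ of $\bar\pi_i(B_e)$. ∎

### A.2 Error of One Exit

Assume (2) and fix any solution of (F1)–(F4). By Lemma 14, it defines a model. Below, $f_e$, $w_e$ and $h_i^S$ refer to the true model, while all walks follow the fitted model. From (F4),
$$
|\hat\lambda^\top f_e-\lambda^\top f_e|\le4(n-1)\epsilon+4n\epsilon+\epsilon\le8n\epsilon. \tag{4}
$$

**Lemma 13 (Exit Bounds).** Let $e$ be a probe.

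(a) Let $x\in V\subseteq D_e$, and let $\nu$ be the law of the first state outside $V$ for the walk from $x$. Then
$$
|\nu^\top f_e-f_e(x)|\le4\sum_{k\in V}b_e(k)+2\nu^\top b_e .
$$

(b) Let $k,l\in D_e$ be distinct, with $w_e(k)\ge4\epsilon$. The walk from $k$ leaves $D_e\setminus\{l\}$ through the edge $(k,l)$ with probability at most $2nv_e(l)/w_e(k)$.

*Proof.* (a) Take $\phi$ from Lemma 14. Part (a) of that lemma gives
$$
\nu^\top f_e-f_e(x)=\sum_{k,l}c(k,l)f_e(l)\bigl(\phi(k)-\phi(l)\bigr).
$$
The flow $g_e$ is conserved on $V$ and $\phi$ vanishes elsewhere, so $\sum_{k,l}g_e(k,l)(\phi(k)-\phi(l))=0$. By (F2) and Lemma 12, $|c(k,l)f_e(l)-g_e(k,l)|\le2c(k,l)b_e(l)$. Subtracting the two sums gives
$$
|\nu^\top f_e-f_e(x)|\le2\sum_l b_e(l)\sum_k c(k,l)\,|\phi(k)-\phi(l)| .
$$
For $l\in V$, the inner sum is at most $2$ by Lemma 14(c). For $l\notin V$, it equals $\nu(l)$.

(b) Take $V=D_e\setminus\{l\}$ and $x=k$. The probability in question is $c(k,l)\phi(k)$. For $0\le s<\phi(k)$, the set $C_s=\{\phi>s\}$ contains $k$ and lies in $V$. Integrating (F3) over $s$ gives
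$$
(v_e(k)-2\epsilon)\,c(k,l)\phi(k)\le v_e(l)\int_0^{\phi(k)}c(\partial C_s)\,ds
\le v_e(l)\sum_{k',l'}c(k',l')\,[\phi(k')-\phi(l')]_+ .
$$
In the last sum, each $l'\in V$ contributes at most $1$ by Lemma 14(c), and the states $l'\notin V$ contribute $1$ in total. The sum is thus at most $n$. Finally, $v_e(k)-2\epsilon\ge w_e(k)/2$. ∎

### A.3 Proof of Theorem 4

**Stopping the walk.** Run the fitted walk from $\hat\lambda$ until it reaches $0$. Let $Y_1,Y_2,\dots$ be its distinct states in order of first visit, and let $V_m=\{Y_1,\dots,Y_m\}$. Given $Y_1,\dots,Y_m\neq0$, the state $Y_{m+1}$ has the exit law of $V_m$ from $Y_m$.

Put $\eta=192n^3\epsilon$. Call a pair $(e,k)$ with $k\in D_e$ *rare* if $w_e(k)<\eta$, and *common* otherwise. Say that $(e,k)$ *occurs at $m$* if $Y_m=k$ and $V_m\subseteq D_e$. Let $\sigma$ be the first index at which a rare pair occurs, with $\sigma=\infty$ if there is none. Define
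$$
\tilde w_e(k)=\hat{\mathbb P}\bigl((e,k)\text{ occurs at some }m\le\sigma\bigr),
$$
$$
A=\max_e\sum_{k:\,(e,k)\text{ common}}\frac{\tilde w_e(k)}{w_e(k)},\qquad Z=8n\epsilon+32n^2\epsilon A .
$$
Both $A$ and $Z$ are finite.

**Drift of the stopped walk.** Fix $S$. Let $\mu$ be the first index with $Y_\mu\in S^+$, and let $\zeta=\min\{\mu,\sigma\}$. Fix a probe with $B_e\subseteq S$. For $m<\zeta$ we have $V_m\subseteq D_e$. Telescoping and Lemma 13(a) give
$$
|\hat{\mathbb E}f_e(Y_\zeta)-\hat\lambda^\top f_e|
\le4\,\hat{\mathbb E}\sum_{m<\zeta}\sum_{k\in V_m}b_e(k)+2\,\hat{\mathbb E}\sum_{m<\zeta}b_e(Y_{m+1}). \tag{5}
$$
If $k\in V_m$ for some $m<\zeta$, then $(e,k)$ has occurred strictly before $\sigma$ and is therefore common. There are at most $n$ indices $m<\zeta$, and $b_e(k)\le4\epsilon/w_e(k)$. So the first term of (5) is at most $16n\epsilon A$.

For the second term, suppose that $Y_{m+1}=l\in D_e$ for some $m<\zeta$. Let $k\in V_m$ be the state from which $l$ is first entered. Then $(e,k)$ is common and occurs before $\sigma$. Moreover, after its first visit to $k$, the walk leaves $D_e\setminus\{l\}$ through $(k,l)$. By the strong Markov property at that visit and Lemma 13(b),
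$$
\hat{\mathbb P}(Y_{m+1}=l\text{ for some }m<\zeta)
\le\sum_{k:\,(e,k)\text{ common}}\tilde w_e(k)\,\frac{2nv_e(l)}{w_e(k)}\le2nv_e(l)A .
$$
We have $v_e(l)b_e(l)=4\epsilon$ on $D_e$ and $b_e=0$ elsewhere. So the second term of (5) is at most $16n^2\epsilon A$.

Together with (4), this gives $|\hat{\mathbb E}f_e(Y_\zeta)-\lambda^\top f_e|\le Z$. Lemma 3 then yields
$$
|\hat{\mathbb E}h_i^S(Y_\zeta)-\pi_i(S)|\le|S|\,Z\qquad\text{for all } i\in S. \tag{6}
$$

**Bounding $Z$.** Apply (6) with $S=B_e\cup\{k\}$ and $i=k$. If $(e,k)$ occurs at some $m\le\sigma$, then $\zeta=m$ and $h_k^S(Y_\zeta)=1$. Since $h_k^S\ge0$, every pair, rare or common, satisfies
$$
\tilde w_e(k)\le w_e(k)+3Z. \tag{7}
$$
Hence $A\le n(1+3Z/\eta)$, and so $Z\le40n^3\epsilon+Z/2$. We conclude that $Z\le80n^3\epsilon$.

There are at most $n^3$ rare pairs, so (7) also gives
$$
\hat{\mathbb P}(\sigma<\infty)\le n^3(\eta+3Z)\le432n^6\epsilon .
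$$

**Removing the stopping.** For any $S$, let $H(x)=(h_i^S(x))_i$, which is a probability vector. Then $\hat\pi(S)=\hat{\mathbb E}H(Y_\mu)$. This is within $2\hat{\mathbb P}(\sigma<\infty)$ of $\hat{\mathbb E}H(Y_\zeta)$ in $\ell_1$.

By (6), $\|\hat{\mathbb E}H(Y_\zeta)-\pi(S)\|_1\le2n^2Z$, where the factor $2$ accounts for coordinate $0$. The total error is at most $864n^6\epsilon+160n^5\epsilon\le2^{10}n^6\epsilon$.

Finally, take $\epsilon=\Delta/(2^{10}n^6)$. By Hoeffding's inequality, (2) holds with probability $1-\delta$ after $\lceil\epsilon^{-2}\log(6n^3/\delta)\rceil$ offers of each of the at most $n^3$ small sets. ∎

### A.4 Regret Analysis

**Proof of Lemma 2.** Let $r'=\tilde r-\sum_{i\in B^+}\tilde r_ih_i^B$, which vanishes on $B^+$. By (1), every $S\supseteq B$ satisfies
$$
\tilde r^\top\pi(S)-\tilde r^\top\pi(B)=\sum_{k\in S\setminus B}r'_k\pi_k(S). \tag{8}
$$
The right side is the revenue of $S\setminus B$ in the model obtained by merging $B$ into $0$.

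Call the oracle on that model with revenues $[r']_+$. Delete from its answer the products with $r'_k\le0$, and add $B$. By (1), the deletion does not lower the purchase probabilities of the remaining products. For the resulting set, (8) is thus at least $\alpha\sum_{k\in S'\setminus B}[r'_k]_+\pi_k(S')$. By (8) again, this is at least $\alpha(\tilde r^\top\pi(S')-\tilde r^\top\pi(B))$. ∎

**Proof of Theorem 6.** By Hoeffding's inequality, (2) holds in every completed iteration with probability at least $1-1/T$. The complement adds at most $1$ to the regret. On this event, Theorem 4 gives $|\hat R-R|\le\Delta_q$ on all assortments.

By (1), $\hat R(S^*)\le\sum_{i\in S^*}\hat R(\{i\})$. So some $i\in S^*$ has $\hat R(\{i\})\ge\hat R(S^*)/n$. Lemma 2 with $B=\{i\}$ gives
$$
\hat R(\hat S)\ge\Bigl(\alpha+\frac{1-\alpha}{n}\Bigr)\hat R(S^*)\ge\alpha R^*+\frac{1-\alpha}{n}R^*-\Delta_q. \tag{9}
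$$
If the algorithm commits, then $R^*\ge\hat R(\hat S)-\Delta_q\ge2n\Delta_q/(1-\alpha)$. With (9), this gives $R(\hat S)\ge\hat R(\hat S)-\Delta_q\ge\alpha R^*$. So the regret does not grow after the commitment.

By (9), the algorithm commits at the latest when $\Delta_q\le(1-\alpha)\alpha R^*/(4n)$. The exploration therefore lasts at most
$$
T_0=O\Bigl(\frac{n^{17}L}{((1-\alpha)\alpha R^*)^2}\Bigr)
$$
rounds, each with regret at most $\alpha R^*$. Both bounds follow from $\min\{T,T_0\}\le\min\{\sqrt{TT_0},T_0\}$. There are $O(\log T)$ iterations, each with one linear program and $n$ oracle calls. ∎

### A.5 Proof of Proposition 5

Consider two models in which each product moves to $0$ with probability $s>0$. In the first, the customer starts uniformly on $\{1,3\}$ and otherwise follows the simple random walk on the path $1$–$2$–$3$. In the second, she starts uniformly on $\{1,2,3\}$ and otherwise follows the simple random walk on the triangle.

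As $s\to0$, in both models a single offered product is bought with probability tending to $1$. Each product of an offered pair is bought with probability tending to $1/2$. For a bounded number of such offers, even adaptive ones, the total variation distance between the two transcripts tends to $0$.

The full assortment gives $(\frac12,0,\frac12)$ in the first model and $(\frac13,\frac13,\frac13)$ in the second. These are at $\ell_1$ distance $2/3$, so no output has error below $1/3$ for both. ∎

## Appendix B. Proof of Result in §5

### B.1 Regret Analysis

**Proof of Lemma 8.** Let $M'$ be $\kappa$-consistent, and put $\theta_e=f'_e-(\lambda'^\top f'_e)\mathbf 1$. Then $\|\theta_e\|_\infty\le1$.

If $B_e\subseteq S_a$, then (1) gives $\theta_e^\top\pi'(S_a)=0$, and hence $|\theta_e^\top\bar\pi_a|\le\kappa/\sqrt{m_a}$. It follows that
$$
\|\theta_e\|_{\Lambda_{B_e}}^2\le n+1+J\kappa^2 .
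$$
Let $p$ be any distribution on $S^+$ and let $i\in S$. The function $h_i'^S$ is the indicator of $i$ on $S^+$, so $p_i-\pi'_i(S)=(p-\lambda')^\top h_i'^S$. By Lemma 3, this is a combination of $|S|$ terms $p^\top\theta_e$ with $B_e\subseteq S$ and coefficients in $[-1,1]$. Cauchy–Schwarz gives
$$
|p_i-\pi'_i(S)|\le n\sqrt{n+1+J\kappa^2}\;U_S(p).
$$
Summing over $i\in S$ and accounting for coordinate $0$ gives $\|p-\pi'(S)\|_1\le\Gamma U_S(p)$. Apply this with $(M',p)=(M,\hat\pi(S))$ and with $(M',p)=(\hat M,\pi(S))$. ∎

**Proof of Theorem 9.** Each completed batch at least doubles $\det\Lambda_B$ for some $B$. There are at most $n^2$ sets $B$, and $I\preceq\Lambda_B\preceq(1+T)I$. So there are at most $J$ batches and $Jn^2Q=\tilde O(n^5)$ oracle calls.

Let $\chi=\sqrt{n+1}+\sqrt{2\log(n^2QT^2)}$. Each of the following events fails with probability at most $1/T$.

1. In every batch and for every $m$, the empirical distribution of the first $m$ choices is within $\kappa_0/\sqrt m$ of the true one in $\ell_1$. Indeed, Hoeffding's inequality over subsets bounds each of at most $T^2$ failure probabilities by $2^{n+1}e^{-\kappa_0^2/2}\le T^{-3}$.
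2. Every draw satisfies $\|\xi\|_{\Lambda_B}\le\Gamma\chi$. This follows from Gaussian concentration.
3. In every batch, some draw for some $B\subseteq S^*$ satisfies $\xi^\top\hat\pi(S^*)\ge\Gamma U_{S^*}(\hat\pi(S^*))$. Indeed, for the set $B$ that attains the maximum in $U_{S^*}$, the right side is the standard deviation of the left. Each draw succeeds with probability above $0.158$, so all $Q$ fail with probability at most $T^{-2}$.

Work on these events and consider a batch with chosen pair $(\xi,S)$. Both $M$ and $\hat M$ are $\kappa$-consistent. By event 3 and Lemma 8, some draw for a set $B\subseteq S^*$ gives $S^*$ a perturbed value of at least $R^*$. Lemma 2 with $\alpha=1$ and the choice in step 3 imply
$$
R^*\le(r+\xi)^\top\hat\pi(S)\le\hat R(S)+\Gamma\chi\,U_S(\hat\pi(S)).
$$
The last inequality uses event 2 and the fact that $S$ contains the set $B$ for which $\xi$ was drawn.

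Put $u=U_S(\pi(S))$. The function $U_S$ is a norm bounded by the $\ell_1$ norm. So Lemma 8 gives $U_S(\hat\pi(S))\le(1+\Gamma)u$ and $\hat R(S)\le R(S)+\Gamma u$. Therefore
$$
R^*-R(S)\le3\Gamma^2\chi u .
$$
Let $m$ be the length of the batch. If $m\ge2$, the stopping rule failed after $m-1$ customers. With event 1, this gives $u\le(1+\kappa_0)/\sqrt{m-1}\le3\kappa_0/\sqrt m$. The final bound also holds for $m=1$, because $u\le1$. Hence
$$
\mathrm{Reg}_1(T)\le3+9\Gamma^2\chi\kappa_0\,\mathbb E\sum_a\sqrt{m_a}\le3+9\Gamma^2\chi\kappa_0\sqrt{JT}.
$$
Finally, $\Gamma^2=\tilde O(n^7\kappa^2)$, $\chi\kappa_0=\tilde O(n)$ and $J=\tilde O(n^3)$. ∎

### B.2 Verification of Example 11

**Warm-up.** Put $\omega=\gamma T^{-1/4}/8$. Apply Theorem 4 with $\Delta=\gamma\omega/4$ and $\delta=1/T$ to obtain a model $M^\circ$. This takes $\tilde O(n^{15}\gamma^{-4}\sqrt T)$ rounds. If that exceeds $T$, the claimed bound is trivial. Otherwise we condition on success, at a cost of at most $1$ in regret.

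Write $\mathbf e_k$ for the point mass at $k$. Every model satisfies
$$
\pi([n])=\lambda,\qquad \pi([n]\setminus\{k\})-\pi([n])=\lambda(k)\bigl(\rho(k,\cdot)-\mathbf e_k\bigr).
$$
Hence $\|\lambda-\lambda^\circ\|_1\le\Delta$ and $\lambda(k)\|\rho(k,\cdot)-\rho^\circ(k,\cdot)\|_1\le4\Delta$.

Let $\mathcal N$ be the polytope of pairs $M'=(\lambda',\rho')$ with $\rho'(k,k)=0$ whose distributions are each within $\omega$ of those of $M^\circ$ in $\ell_1$. We have shown that $M\in\mathcal N$.

**Linearization.** Fix $S$ and let $D=[n]\setminus S$. Treat distributions as row vectors, and use the maximum absolute row sum as the matrix norm. The true model satisfies $\|(I-\rho_{DD})^{-1}\|\le1/\gamma$. Every $M'\in\mathcal N$ has $\|\rho'-\rho\|\le2\omega\le\gamma/4$. So $G'=(I-\rho'_{DD})^{-1}$ exists and $\|G'\|\le2/\gamma$. The case $S=\emptyset$ shows that $M'$ is a model.

Let $H^\circ$ be the stochastic matrix whose columns are the functions $h_i^S$ of $M^\circ$, and define $H'$ likewise. Let $E$ consist of the rows of $\rho'-\rho^\circ$ indexed by $D$. First-step analysis shows that $H'-H^\circ$ equals $G'EH^\circ$ on the rows in $D$ and vanishes on the others. Thus
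$$
\pi'(S)=\lambda'H^\circ+\lambda'_DG'EH^\circ .
$$
Define $\Pi_S(M')=\lambda'H^\circ+\lambda^\circ_DG^\circ EH^\circ$, which is affine in $M'$. The resolvent identity gives $\|G'-G^\circ\|\le4\omega/\gamma^2$. Therefore
$$
\|\pi'(S)-\Pi_S(M')\|_1\le\Bigl(\frac{2\omega}{\gamma}+\frac{4\omega}{\gamma^2}\Bigr)\omega\le\frac1{2\sqrt T}. \tag{10}
$$

**The routine.** Solve the linear program that asks for $M'\in\mathcal N$ with
$$
\|\Pi_{S_a}(M')-\bar\pi_a\|_1\le(\kappa_0+\tfrac12)/\sqrt{m_a}\qquad\text{for every batch } a .
$$
Return $M^\circ$ if this does not produce a model. By (10) and $m_a\le T$, the true model is feasible whenever it is $\kappa_0$-consistent. For the same reason, every solution is $(\kappa_0+1)$-consistent. Adding the warm-up cost to the bound of Theorem 9 proves the claim. ∎

## Appendix C. Auxiliary Lemma

Part (c) below is a directed version of the familiar fact that a unit electrical current sends at most one unit through any vertex.

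**Lemma 14 (Walks Defined by Flows).** Let $c\ge0$ satisfy (F1), and let a walk move from product $k$ to state $l$ with probability $c(k,l)/d(k)$. Then $0$ is reachable from every product.

Start the walk at $x\in V\subseteq[n]$ and stop it when it leaves $V$. Let $\nu$ be its exit law. For $k\in V$, let $\phi(k)$ be the expected number of visits to $k$ divided by $d(k)$, and set $\phi=0$ outside $V$. Then the following hold.

(a) The expected number of moves from $k$ to $l$ is $c(k,l)\phi(k)$, and every state $l$ satisfies
$$
\sum_kc(k,l)\bigl(\phi(k)-\phi(l)\bigr)=\nu(l)-\mathbb 1\{l=x\}.
$$

(b) The function $\phi$ attains its maximum at $x$.

(c) For $l\in V$, both $\sum_kc(k,l)[\phi(k)-\phi(l)]_+$ and $\sum_kc(k,l)[\phi(l)-\phi(k)]_+$ are at most $1$.

*Proof.* Every nonempty set of products receives positive flow from $0$. By conservation, it has positive outflow. So no such set is closed, and $0$ is reachable.

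(a) The first claim follows from the definition of $\phi$. Thus $\sum_kc(k,l)\phi(k)$ is the expected number of moves into $l$. For $l\notin V$, this is $\nu(l)$. For $l\in V$, it is $d(l)\phi(l)-\mathbb 1\{l=x\}$, and $d(l)=\sum_kc(k,l)$ by (F1).

(b) The maximum is positive, so it is attained in $V$. At $l\in V\setminus\{x\}$, part (a) expresses $\phi(l)$ as an average of values of $\phi$. This average gives positive weight to $\phi(0)=0$, so $l$ is not a maximizer.

(c) Split the visits at the first visit to $l$. This gives $\phi=\phi_1+p\,\phi_2$. Here $\phi_1$ counts the visits strictly before $\tau_l$, the number $p\le1$ is the probability of reaching $l$ before leaving $V$, and $\phi_2$ is the function $\phi$ for the starting point $l$. Since $\phi_1(l)=0$,
$$
\phi(k)-\phi(l)=\phi_1(k)-p\bigl(\phi_2(l)-\phi_2(k)\bigr).
$$
We have $\phi_1(k)\ge0$, and $\phi_2(l)-\phi_2(k)\ge0$ by (b). The sum $\sum_kc(k,l)\phi_1(k)$ counts only the first entrance into $l$, so it is at most $1$. The sum $\sum_kc(k,l)(\phi_2(l)-\phi_2(k))$ equals $1$ by (a). Both bounds follow. ∎
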